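# Cellwise Contamination of Ising Models: Optimal Learning Rates and a Transition at the Dobrushin Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who may overwrite an $\varepsilon$ fraction of each of the $d$ columns of a data table can damage every row once $\varepsilon\ge 1/d$. We determine, up to logarithmic factors, how accurately an Ising model can be learned from such data. Let $\lambda$ bound the total interaction at a spin and let $D\le d$ bound the degree. For every $\lambda$, the optimal Frobenius error for the interaction matrix is $\varepsilon\sqrt d$. The optimal total variation error is $\min\{1,\varepsilon\sqrt d\}$ for $\lambda<1$ and $\min\{1,\varepsilon\sqrt d\,D^{1/4}\}$ for $\lambda>1$. Dense models therefore tolerate about $d^{1/2}$ corrupted spins per sample under Dobrushin's condition and about $d^{1/4}$ beyond it, whereas rowwise theory covers only $O(1)$. The upper bounds come from a reverse transportation inequality that needs no mixing assumption. The lower bound comes from an Ising model whose phases are Hadamard codewords. When the corrupted locations are random and only their values are adversarial, a convex program attains the optimal Frobenius error in polynomial time.

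*MSC 2020:* 68Q32, 62F35, 62H22, 82B20

## 1 Introduction

Suppose that an array records the on/off states of $d=10^4$ neurons, and that a fraction $\varepsilon=10^{-3}$ of the readings on each channel is wrong. Every channel is reliable, but a snapshot of the array contains ten errors on average. If the errors are scattered at random, fewer than one snapshot in $20{,}000$ is clean. Whether an Ising model can still be learned depends on three numbers:
$$\varepsilon d=10,\qquad \varepsilon d^{3/4}=1,\qquad \varepsilon d^{1/2}=0.1 .$$
The first is the total variation bound obtained by treating damaged snapshots as outliers. We show that, up to constants and logarithms, the third is the optimal error for weak interactions and the second is the optimal error for strong ones.

**Two principles.** The analysis rests on two observations.

*(a) Contamination is a coupling.* Two models can be confused when they admit a coupling under which each coordinate disagrees with probability about $\varepsilon$. The task is to find how far apart two such models can be.

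*(b) Scores concentrate even when spins do not.* At low temperature a sum of spins may jump by order $d$ between phases. Linear combinations of suitable local residuals, which we call scores, remain subgaussian.

Ising models of bounded total interaction can be learned efficiently from clean data at any temperature (Bresler, 2015; Vuffray et al., 2016; Klivans and Meka, 2017). When an $\eta$ fraction of the *rows* is corrupted, the minimum distance estimator has total variation error $O(\eta)$, again at any temperature (Yatracos, 1985; Devroye et al., 2020). Lindgren et al. (2018) and Prasad et al. (2020) study parameter and structure recovery under rowwise corruption. Diakonikolas et al. (2021) obtain error nearly linear in $\eta$ in polynomial time under Dobrushin's condition. For cellwise corruption these results apply only with $\eta=\varepsilon d$. Closest to our setting, Goel et al. (2019) allow every row to be damaged, but require entries to be erased or flipped independently at random.

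Cellwise contamination goes back to Alqallaf et al. (2009), and Loh and Tan (2018) give entrywise guarantees for Gaussian graphical models. Liu et al. (2021) introduced the adversary and the coupling distance used here, for Gaussian means. Diakonikolas et al. (2025) found the optimal error against that adversary for Gaussian linear regression. To our knowledge, the corresponding problem for Ising models has remained open.

In probabilistic terms, we need a converse to the transportation inequalities of Marton (1996, 2019), which bound coupling distances by relative entropy. Lipschitz continuity of log-densities, as used by Polyanskiy and Wu (2016), gives a converse of order $\varepsilon d$. This is again uninformative about total variation once $\varepsilon\ge1/d$.

We prove the following.

1. **A reverse transportation inequality** (Section 3). If two Ising models can be coupled with disagreement probability $\varepsilon$ at each spin, their interaction matrices are within $\tilde O(\varepsilon\sqrt d)$ in Frobenius norm. Their relative entropy is $\tilde O(\varepsilon^2d)$ for $\lambda<1$, and $\tilde O(\varepsilon^2d\sqrt D)$ for every $\lambda$.

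2. **Tightness above the Dobrushin threshold** (Section 4). The factor $\sqrt D$ is necessary, up to logarithms, for every $\lambda>1$.

3. **Optimal learning rates** (Section 5). Theorem 5.1 gives the rates stated in the abstract. Its upper bounds use polynomially many samples and exponential time. Its lower bounds hold even for erasures. Theorem 5.2 gives the polynomial-time result for random locations.

Section 2 sets up the model, and Section 6 discusses limitations.

## 2 Cellwise contamination of Ising models

Fix $\lambda>0$ and integers $d\ge2$ and $1\le D\le d$. The positive constants $c,C$ depend only on $\lambda$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean norm, $M_i$ for the $i$th row of a matrix $M$, and $|M|$ for its entrywise absolute value. Put $b=e^{\lambda+1}$.

### 2.1 Ising models and their scores

**Definition 2.1 (Model class).** The class $\mathcal I=\mathcal I(d,D,\lambda)$ consists of the laws
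$$P(x)\propto\exp\big(\tfrac12x^\top Jx+h^\top x\big),\qquad x\in\{\pm1\}^d,$$
where $J$ is symmetric with zero diagonal, each row of $J$ has at most $D$ nonzero entries, $\|J_i\|_1\le\lambda$, and $\|h\|_\infty\le1$.

Taking $D=d$ removes the degree constraint. Dobrushin's condition is $\lambda<1$.

**Definition 2.2 (Local fields and scores).** The local field and the score of spin $i$ are
$$\ell_i^P(x)=h_i+(Jx)_i,\qquad \rho_i^P(x)=x_i\,e^{-x_i\ell_i^P(x)} .$$

These scores come from the interaction screening objective of Vuffray et al. (2016). We have $|\ell_i^P|\le\lambda+1$ and $|\rho_i^P|\le b$. Given the other spins, $x_i$ has probability $e^{x_i\ell_i^P}/(2\cosh\ell_i^P)$. Hence, for every function $f$,
$$\mathbb E_P\big[\rho_i^Pf\,\big|\,X_{-i}\big]=\frac{f|_{x_i=1}-f|_{x_i=-1}}{2\cosh\ell_i^P}. \tag{2.1}$$

### 2.2 The contamination model

**Definition 2.3 (Cellwise adversary).** A table has $n$ independent rows drawn from an unknown $P\in\mathcal I$. The adversary inspects it and overwrites at most $\varepsilon n$ entries in each column. The risk $R_{\rm TV}$ is the infimum of those $r$ for which some estimator satisfies $\mathrm{TV}(\hat P,P)\le r$ with probability at least $2/3$, for every $P$ and every adversary. The risk $R_F$ is defined likewise with the loss $\|\hat J-J\|_F$.

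An adversary who only erases entries is weaker, since the learner can fill the gaps arbitrarily.

**Definition 2.4 (Cellwise distance; Liu et al., 2021).** Minimising over couplings $(X,Y)$ of $P$ and $Q$, set
$$d_{\rm cell}(P,Q)=\min\ \max_i\ \Pr(X_i\ne Y_i).$$

### 2.3 Reduction to couplings

Part (i) below uses the minimum distance method of Yatracos (1985). Part (ii) is the two-point argument of Liu et al. (2021) and Diakonikolas et al. (2025).

**Proposition 2.5 (Learning and coupling).** *Let $0<\varepsilon\le1/7$ and $n\ge C\varepsilon^{-2}dD\log(d/\varepsilon)$.*

*(i) Some estimator $\hat P\in\mathcal I$ satisfies $d_{\rm cell}(\hat P,P)\le7\varepsilon$ with probability at least $2/3$.*

*(ii) If $P,Q\in\mathcal I$ have interaction matrices $J,J'$ and $d_{\rm cell}(P,Q)\le\varepsilon/2$, then $R_{\rm TV}\ge\frac12\mathrm{TV}(P,Q)$ and $R_F\ge\frac12\|J-J'\|_F$, even for erasures.*

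*Proof.* (i) Let $\mathcal F$ be the set of functions $f$ satisfying $|f(x)-f(y)|\le\sum_iw_i\mathbf 1\{x_i\ne y_i\}$ for some probability vector $w$. The minimax theorem and Kantorovich duality give
$$d_{\rm cell}(P,Q)=\max_{f\in\mathcal F}\,(\mathbb E_Pf-\mathbb E_Qf).$$
In particular, $d_{\rm cell}$ obeys the triangle inequality. Each $f\in\mathcal F$ has oscillation at most $1$, so $d_{\rm cell}\le\mathrm{TV}$. The adversary changes the sample mean of $f$ by at most $\varepsilon$.

Round every parameter towards zero to a multiple of $\varepsilon/(2d^2)$. This preserves $\mathcal I$ and changes the exponent by at most $\varepsilon/2$, so it moves the law by at most $\varepsilon$ in total variation. The rounded models form a set $\mathcal N$ with $\log|\mathcal N|\le CdD\log(d/\varepsilon)$.

For each pair in $\mathcal N$, choose a maximising $f$. Let $\hat P\in\mathcal N$ minimise the largest discrepancy, over these functions, between model mean and observed sample mean. By Hoeffding's inequality, with probability at least $2/3$ all their clean sample means are within $\varepsilon$ of their expectations. The rounding $P_0$ of $P$ then has discrepancy at most $3\varepsilon$, and so does $\hat P$. Thus $d_{\rm cell}(\hat P,P_0)\le6\varepsilon$, which proves (i).

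(ii) Draw $n$ independent pairs from an optimal coupling. Under either model, the adversary can generate the other half of each pair. By Chernoff's inequality, every column has at most $\varepsilon n$ disagreements, except with probability $de^{-\varepsilon n/6}\le1/4$. On this event the adversary erases the disagreeing entries, or sets them to $+1$. Otherwise it does nothing.

The two observed tables coincide with probability at least $3/4$. If the target error is less than half the distance between the models, the two success probabilities therefore sum to at most $5/4<4/3$. ∎

## 3 Propagation through the scores

Throughout this section, $P,Q\in\mathcal I$ have parameters $(J,h)$ and $(J',h')$, and $(X,Y)$ is any coupling of them. Write
$$\Delta=J'-J,\qquad s_i=\mathbf 1\{X_i\ne Y_i\},\qquad p_i=\mathbb Es_i,\qquad \omega_i=p_i\sqrt{2\log(2/p_i)},$$
with $\omega_i=0$ when $p_i=0$. The quantity $\omega_i$ increases with $p_i$ and is at least $p_i$. The symmetric matrix $A=I+|J|+|J'|$ has row sums, and hence operator norm, at most $1+2\lambda$.

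### 3.1 Sensitivity and concentration

A corrupted spin disturbs the scores of all its neighbours, but the total disturbance is bounded.

**Lemma 3.1 (Propagation).** *Flipping $x_k$ changes $\rho_i^P(x)$ by at most $2b(I+|J|)_{ik}$. Consequently, both $|\rho_i^P(Y)-\rho_i^P(X)|$ and $|\rho_i^Q(Y)-\rho_i^Q(X)|$ are at most $2b(As)_i$.*

*Proof.* For $k=i$, use $|\rho_i^P|\le b$. For $k\ne i$, the exponent moves by $2|J_{ik}|$ within $[-\lambda-1,\lambda+1]$. For the last claim, flip the disagreeing spins one at a time. ∎

Call $W$ *$\tau$-subgaussian* if $\mathbb Ee^{\theta W}\le e^{\tau^2\theta^2/2}$ for all real $\theta$. This implies $\mathbb EW^2\le\tau^2$. The next proof follows the method of Chatterjee (2007).

**Lemma 3.2 (Concentration at every temperature).** *For $a\in\mathbb R^d$ and $X\sim P$, the variable $a^\top\rho^P(X)$ is $\kappa\|a\|$-subgaussian, where $\kappa=b\sqrt{1+\lambda}$.*

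*Proof.* Put $f=a^\top\rho^P$ and $M(\theta)=\mathbb E_Pe^{\theta f}$. Let $f_i^\pm$ be the values of $f$ with $x_i=\pm1$. By (2.1),
$$M'(\theta)=\sum_ia_i\,\mathbb E_P\frac{e^{\theta f_i^+}-e^{\theta f_i^-}}{2\cosh\ell_i^P}.$$
Lemma 3.1 gives $|f_i^+-f_i^-|\le2b\big((I+|J|)|a|\big)_i$. We also have $|e^u-e^v|\le\frac12|u-v|(e^u+e^v)$ and
$$\frac{e^{\theta f_i^+}+e^{\theta f_i^-}}{2\cosh\ell_i^P}=\mathbb E_P\big[e^{-X_i\ell_i^P}e^{\theta f}\,\big|\,X_{-i}\big]\le b\,\mathbb E_P\big[e^{\theta f}\,\big|\,X_{-i}\big].$$
Therefore
$$|M'(\theta)|\le b^2|\theta|\;|a|^\top(I+|J|)|a|\;M(\theta)\le\kappa^2\|a\|^2|\theta|\,M(\theta).$$
Integrating $M'/M$ from $0$ proves the claim. ∎

**Lemma 3.3 (Rare events).** *If $W$ is $\tau$-subgaussian, then $\mathbb E[s_k|W|]\le\tau\omega_k$, whatever the dependence between $W$ and $s_k$.*

*Proof.* Assume $p_k>0$. For $\theta>0$, Jensen's inequality gives
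$$\exp\big(\theta\,\mathbb E[|W|\mid s_k=1]\big)\le\mathbb Ee^{\theta|W|}/p_k\le(2/p_k)e^{\tau^2\theta^2/2}.$$
Take logarithms and optimise over $\theta$. ∎

### 3.2 The interaction matrix

Lemma 3.2 controls the scores of $P$ only under $P$, and those of $Q$ only under $Q$. We therefore compare the models through a statistic that contains one score from each. For $i\ne j$, define
$$\xi_{ij}(x)=\rho_i^Q(x)\,\rho_j^P(x)\,e^{J'_{ij}x_ix_j}.$$

**Lemma 3.4 (Cross-score identity).** *We have $\mathbb E_P\xi_{ij}=0$ and $\Delta_{ij}\,\mathbb E_Q\xi_{ij}\ge b^{-2}\Delta_{ij}^2$.*

*Proof.* The factor $\rho_i^Qe^{J'_{ij}x_ix_j}$ does not depend on $x_j$. Applying (2.1) under $P$ at spin $j$ gives the first claim.

Next let $\tilde\ell=\ell_j^P-J_{ij}x_i$. It does not depend on $x_i$, satisfies $|\tilde\ell|\le\lambda+1$, and
$$\rho_j^Pe^{J'_{ij}x_ix_j}=x_je^{-x_j\tilde\ell}\,e^{\Delta_{ij}x_ix_j}.$$
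Applying (2.1) under $Q$ at spin $i$ gives
$$\mathbb E_Q\xi_{ij}=\sinh(\Delta_{ij})\;\mathbb E_Q\big[e^{-x_j\tilde\ell}/\cosh\ell_i^Q\big].$$
The last expectation is at least $b^{-2}$, and $t\sinh t\ge t^2$. ∎

**Theorem 3.5 (Stability of the interactions).** *For every $\lambda>0$,*
$$\|J'-J\|_F\le C\|\omega\|.$$

*Proof.* By Lemma 3.4,
$$b^{-2}\|\Delta\|_F^2\le\sum_{i\ne j}\Delta_{ij}\,\mathbb E[\xi_{ij}(Y)-\xi_{ij}(X)]. \tag{3.1}$$
Split $\xi_{ij}=\rho_i^Q\rho_j^P+\zeta_{ij}$, where $\zeta_{ij}=\rho_i^Q\rho_j^P(e^{J'_{ij}x_ix_j}-1)$.

*Step 1: The bilinear term.* Since $\Delta$ is symmetric with zero diagonal, the products $\rho_i^Q\rho_j^P$ contribute the expectation of
$$
\begin{aligned}
&\rho^Q(Y)^\top\Delta\rho^P(Y)-\rho^Q(X)^\top\Delta\rho^P(X)\\
&\quad=\big(\rho^P(Y)-\rho^P(X)\big)^\top\Delta\rho^Q(Y)+\big(\rho^Q(Y)-\rho^Q(X)\big)^\top\Delta\rho^P(X).
\end{aligned}\tag{3.2}
$$
In each term on the right, the final score vector is evaluated under its own model. By Lemma 3.2, both $(\Delta\rho^Q(Y))_j$ and $(\Delta\rho^P(X))_j$ are $\kappa\|\Delta_j\|$-subgaussian. Lemmas 3.1 and 3.3 bound the expectation of (3.2) by
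$$4b\kappa\sum_{j,k}\|\Delta_j\|A_{jk}\,\omega_k\le C\|\Delta\|_F\|\omega\|.$$

*Step 2: The correction.* The three factors of $\zeta_{ij}$ are bounded in absolute value by $b$, $b$ and $b|J'_{ij}|$. Between $X$ and $Y$ they change by at most $2b(As)_i$, $2b(As)_j$ and $2b|J'_{ij}|(s_i+s_j)$. Since $s\le As$ entrywise,
$$\mathbb E|\zeta_{ij}(Y)-\zeta_{ij}(X)|\le4b^3|J'_{ij}|\big((Ap)_i+(Ap)_j\big).$$
Now $\sum_j|\Delta_{ij}||J'_{ij}|\le\lambda\|\Delta_i\|$. By symmetry, the correction contributes at most
$$8b^3\lambda\sum_i\|\Delta_i\|(Ap)_i\le C\|\Delta\|_F\|p\|.$$

Insert both bounds in (3.1) and use $\|p\|\le\|\omega\|$. ∎

**Remark 3.6 (Comparison with entrywise bounds).** Suppose all $p_i\le\varepsilon$. Treating each $\xi_{ij}$ separately gives $|\Delta_{ij}|\le C\varepsilon$, and hence only $\|\Delta\|_F\le C\varepsilon\sqrt{dD}$. Identity (3.2) removes the degree because a disturbed score affects one row or one column of the product $\rho^Q(\rho^P)^\top$, and concentration controls that whole row or column at once.

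### 3.3 A reverse transportation inequality

For $\lambda<1$ the spins themselves concentrate. This is classical (Dobrushin, 1970; Föllmer, 1982), and we include the short proof.

**Lemma 3.7 (Concentration at high temperature).** *If $\lambda<1$ and $X\sim P$, then $a^\top(X-\mathbb EX)$ is $\|a\|/\sqrt{1-\lambda}$-subgaussian.*

*Proof.* The Hessian of $a\mapsto\log\mathbb Ee^{a^\top X}$ is the covariance matrix of a model with the same $J$ and a shifted field. It suffices to bound its norm by $1/(1-\lambda)$ for an arbitrary field.

Fix $i$. Run Gibbs samplers for the laws given $x_i=1$ and given $x_i=-1$, updating the same random site in both with an optimal coupling. A stationary law of the joint chain couples the two conditional laws. Its disagreement probabilities satisfy $\pi_i=1$ and, since $\tanh$ is $1$-Lipschitz, $\pi_j\le\sum_k|J_{jk}|\pi_k$ for $j\ne i$. Summing gives $\sum_j\pi_j\le1/(1-\lambda)$. Finally,
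$$|\mathrm{Cov}(X_i,X_j)|\le\tfrac12\big|\mathbb E[X_j\mid X_i=1]-\mathbb E[X_j\mid X_i=-1]\big|\le\pi_j .$$
Thus every absolute row sum of the covariance matrix is at most $1/(1-\lambda)$. ∎

Write $\mathrm{KL}_s=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)$.

**Theorem 3.8 (Reverse transportation inequality).**

*(i) For every $\lambda>0$, $\ \mathrm{KL}_s\le C\sqrt D\,\|p\|\,\|\omega\|$.*

*(ii) For $\lambda<1$, $\ \mathrm{KL}_s\le C\|\omega\|^2$.*

*Proof.* Put $u_i=\ell_i^Q-\ell_i^P$. Up to a constant, $\log(Q/P)$ equals $H(x)=\frac12x^\top\Delta x+(h'-h)^\top x$. Hence
$$
\begin{aligned}
\mathrm{KL}_s=\mathbb E[H(Y)-H(X)]&=\tfrac12\sum_i\mathbb E\big[(Y_i-X_i)(u_i(X)+u_i(Y))\big]\\
&\le\sum_i\mathbb E\big[s_i|u_i(X)|\big]+\sum_i\mathbb E\big[s_i|u_i(Y)|\big].
\end{aligned}
$$
By symmetry between $P$ and $Q$, it is enough to bound the last sum. Let $U_i=u_i(Y)-\mathbb E_Qu_i$.

We first bound the mean $\mathbb E_Qu_i$. Summing over spin $i$ shows that
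$$\mathbb E_Q\rho_i^P=\mathbb E_Q[\alpha_iu_i],\qquad \alpha_i=\frac{\sinh u_i}{u_i\cosh\ell_i^Q}\in[b^{-1},b^2],$$
with $\sinh(0)/0=1$. Since $\mathbb E_P\rho_i^P=0$, Lemma 3.1 gives $|\mathbb E_Q\rho_i^P|\le2b(Ap)_i$. Substituting $u_i=\mathbb E_Qu_i+U_i$ yields
$$|\mathbb E_Qu_i|\le2b^2(Ap)_i+b^3\,\mathbb E|U_i|.$$
Consequently,
$$\sum_i\mathbb E\big[s_i|u_i(Y)|\big]\le\sum_i\Big(\mathbb E\big[s_i|U_i|\big]+b^3p_i\,\mathbb E|U_i|\Big)+C\|p\|^2. \tag{3.3}$$

For (i), each row of $\Delta$ has at most $2D$ nonzero entries, so $|U_i|\le2\|\Delta_i\|_1\le2\sqrt{2D}\,\|\Delta_i\|$. The sum on the right of (3.3) is at most $C\sqrt D\,\|p\|\|\Delta\|_F$.

For (ii), Lemma 3.7 shows that $U_i$ is $C\|\Delta_i\|$-subgaussian. By Lemma 3.3, the same sum is at most $C\|\omega\|\|\Delta\|_F$.

In both cases Theorem 3.5 completes the proof. ∎

**Remark 3.9 (Section summary).** The bound on the parameters has the same order at all temperatures. The factor $\sqrt D$ enters only when passing from parameters to laws, because $u_i$ may be large on a rare event.

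## 4 Tightness above the Dobrushin threshold

We now construct models in which such rare events occur. A *memory* occupies one of many phases. Each *sensor* spin feels a substantial field in just one phase, so it is cheap to corrupt, although some sensors are active in a typical sample.

### 4.1 Attaching sensors

**Lemma 4.1 (Sensors).** *Let $\mu$ be an Ising model on spins $z$. Let $\psi(z)\in\mathbb R^m$ be affine in $z$, with $\|\psi(z)\|\le1$ for all $z$. Define the Ising models*
$$P_\pm(z,w)\propto\mu(z)\,e^{\pm w^\top\psi(z)},\qquad w\in\{\pm1\}^m.$$
*Then*
$$d_{\rm cell}(P_+,P_-)\le2\max_j\mathbb E_\mu|\psi_j|,\qquad \mathrm{TV}(P_+,P_-)\ge\tfrac13\,\mathbb E_\mu\|\psi\|.$$

*Proof.* We have $1\le\prod_j\cosh\psi_j\le e^{1/2}$. Both models have the same $z$-marginal $\nu=\mu\prod_j\cosh\psi_j/Z_0$, where $1\le Z_0\le e^{1/2}$. In particular, $\nu\le2\mu$.

Use the same $z$ in both models. Given $z$, the sensors are independent with means $\pm\tanh\psi_j$, so sensor $j$ can be made to disagree with probability $|\tanh\psi_j|\le|\psi_j|$. This proves the first bound.

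For the second, take $z\sim\mu$ and an independent uniform $w$. Then
$$\mathrm{TV}(P_+,P_-)=Z_0^{-1}\,\mathbb E|\sinh(w^\top\psi)|\ge e^{-1/2}\,\mathbb E|w^\top\psi|.$$
Khintchine's inequality gives $\mathbb E_w|w^\top\psi|\ge\|\psi\|/\sqrt3$, and $(3e)^{-1/2}>1/3$. ∎

### 4.2 A model whose phases are Hadamard codewords

The construction combines three known devices. Ordered blocks act as macroscopic spins, as in Sly (2010). Auxiliary spins create higher-order interactions, as in Bresler et al. (2019). The interaction we create is the linearity test of Blum et al. (1993), in the Fourier form of Bellare et al. (1996).

**Proposition 4.2 (Hadamard memory).** *For every $\lambda>1$ there is $\lambda_0<\lambda$ with the following property. For each sufficiently large integer $q$, put*
$$N=2^q,\qquad g=4Nq,\qquad K=Ng.$$
*There is an Ising model $\mu$ on $2K$ spins, with absolute row sums at most $\lambda_0$ and fields bounded by $1$, and there are $N$ linear forms $\hat m_k$, each with coefficients $\pm1/K$ on the same $K$ spins, such that $r=(\sum_k\hat m_k^2)^{1/2}$ satisfies*
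$$r\le1,\qquad \mathbb E_\mu r\ge c,\qquad \max_k\mathbb E_\mu|\hat m_k|\le C/N .$$

*Proof.* Set $\beta=(1+\lambda)/2$, $\gamma=\min\{1/20,(\lambda-1)/12\}$ and $\lambda_0=\beta+3\gamma<\lambda$.

*Step 1: Construction.* For each $t\in\mathbb F_2^q$, take a group of $g$ memory spins and let $m_t$ be their average. Include the term $\frac{\beta g}2\sum_tm_t^2$ in the exponent. Up to an additive constant, this places the coupling $\beta/g$ on every pair within a group.

For each $t,t'\in\mathbb F_2^q$ and $\sigma,\sigma'\in\{\pm1\}$, add $q$ check spins. Each contributes to the exponent its own value times $-\frac3{10}+\gamma T$, where
$$T=\sigma m_t+\sigma'm_{t'}+\sigma\sigma'm_{t+t'}.$$
There are $4N^2q=K$ check spins, each with absolute row sum at most $3\gamma$. Each group occurs $3K/N=3g$ times in the checks, and each occurrence gives its spins a coupling of size $\gamma/g$. A memory spin therefore has absolute row sum at most $\lambda_0$.

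Define $\hat m_k=N^{-1}\sum_t(-1)^{k\cdot t}m_t$ for $k\in\mathbb F_2^q$. By Parseval's identity, $r^2=N^{-1}\sum_tm_t^2\le1$.

Let $\langle\cdot\rangle$ denote the average over $(t,t',\sigma,\sigma')$, and put $\varphi(v)=\log\cosh(-\frac3{10}+\gamma v)$. After summing out the check spins, a memory configuration has probability proportional to
$$\exp\big(K\big[\tfrac12\beta r^2+\langle\varphi(T)\rangle\big]\big). \tag{4.1}$$

*Step 2: The checks favour a single Fourier coefficient.* Averaging over the signs gives
$$\langle T\rangle=0,\qquad\langle T^2\rangle=3r^2,\qquad\langle T^3\rangle=6\langle m_tm_{t'}m_{t+t'}\rangle=6\sum_k\hat m_k^3 .$$
Let $T_r=r(\sigma+\sigma'+\sigma\sigma')$. It takes only the values $-r$ and $3r$, and its first three moments are $0$, $3r^2$ and $6r^3$. Put $\Gamma=r^3-\sum_k\hat m_k^3\ge0$. We claim that
$$\langle\varphi(T)\rangle\le\langle\varphi(T_r)\rangle-\tfrac15\gamma^3\,\Gamma. \tag{4.2}$$

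This is immediate when $r=0$, so assume $r>0$. For $|v|\le3$, the number $x=-\frac3{10}+\gamma v$ lies in $[-0.45,-0.15]$. Hence
$$\varphi'''(v)=-2\gamma^3\operatorname{sech}^2x\,\tanh x\ge\gamma^3/5,\qquad \varphi''''(v)=-2\gamma^4\operatorname{sech}^2x\,(1-3\tanh^2x)\le0 .$$
Let $G$ be the cubic that matches $\varphi$ and $\varphi'$ at $-r$ and $3r$. For $v\in[-3,3]$, the Hermite remainder formula gives some $v'\in[-3,3]$ with
$$\varphi(v)-G(v)=\tfrac1{24}\varphi''''(v')\,(v+r)^2(v-3r)^2\le0 .$$
The leading coefficient of $G$ is a third divided difference of $\varphi$, so it is at least $\gamma^3/30$. Comparing the moments of $T$ and $T_r$,
$$\langle\varphi(T)\rangle\le\langle G(T)\rangle\le\langle G(T_r)\rangle-\tfrac15\gamma^3\Gamma .$$
Since $G(T_r)=\varphi(T_r)$, this proves (4.2).

*Step 3: Counting profiles.* Let
$$I(v)=\tfrac{1+v}2\log(1+v)+\tfrac{1-v}2\log(1-v)=\sum_{j\ge1}\frac{v^{2j}}{2j(2j-1)}.$$
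The probability that $g$ fair signs have a given attainable average $v$ lies between $(g+1)^{-1}e^{-gI(v)}$ and $e^{-gI(v)}$. The series shows that $I$ is convex as a function of $v^2$, so $g\sum_tI(m_t)\ge KI(r)$. Define
$$\Phi(r)=\tfrac12\beta r^2-I(r)+\langle\varphi(T_r)\rangle,\qquad\Phi^*=\max_{[0,1]}\Phi .$$
This function depends only on $\lambda$.

Convexity of $\varphi$ gives $\langle\varphi(T_r)\rangle\ge\varphi(0)$. Since $\beta>1$, it follows that $\Phi^*>\Phi(0)$. Also $\Phi'(r)\to-\infty$ as $r\to1$, so the maximum is attained in $(0,1)$, where $\Phi$ is smooth. For large $g$ there is therefore an attainable average $r_0\in(0,1)$ with $\Phi(r_0)\ge\Phi^*-C/g$.

Average the weight (4.1) over uniform memory spins. The constant profile $m_t\equiv r_0$ alone contributes at least $(g+1)^{-N}e^{K\Phi^*-CN}$. By (4.2), any profile $m=(m_t)$ contributes at most $e^{K(\Phi^*-\Lambda(m))}$, where
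$$\Lambda(m)=\Phi^*-\Phi(r)+\tfrac15\gamma^3\Gamma\ge0 .$$
Thus $\mu(m)\le(g+1)^Ne^{CN-K\Lambda(m)}$. There are $(g+1)^N$ profiles, so $\mathbb E_\mu e^{K\Lambda}\le(g+1)^{2N}e^{CN}$. Jensen's inequality and $\log(g+1)\le Cq$ give
$$\mathbb E_\mu\Lambda\le\frac{2\log(g+1)+C}{g}\le\frac CN. \tag{4.3}$$

*Step 4: Conclusion.* By continuity, there are $r_1,c_1>0$ such that $\Phi^*-\Phi(r)\ge c_1$ for $r\le r_1$. By (4.3), $\mu(r\le r_1)\le1/2$ for large $q$. Hence $\mathbb E_\mu r\ge r_1/2$.

Let $M=\max_k|\hat m_k|$ and $V=r^2-M^2$. Then
$$\Gamma\ge r^2(r-M)\ge rV/2 .$$
So $V\le C\Lambda$ when $r>r_1$. When $r\le r_1$, we have $V\le1\le\Lambda/c_1$. Thus $\mathbb E_\mu V\le C/N$. Separating the largest coefficient and applying Cauchy–Schwarz to the others,
$$\mathbb E_\mu\sum_k|\hat m_k|\le1+\mathbb E_\mu\sqrt{NV}\le C .$$

Finally, fix $k$ and multiply every spin in group $t$ by $(-1)^{k\cdot t}$. This preserves (4.1), because the new signs can be absorbed into $\sigma$ and $\sigma'$. It replaces $\hat m_j$ by $\hat m_{j+k}$. All $N$ expectations $\mathbb E_\mu|\hat m_k|$ are therefore equal, and each is at most $C/N$. ∎

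### 4.3 Tightness of the bound

**Theorem 4.3 (Distant models that are cellwise close).** *Let $0<\varepsilon\le1$.*

*(i) For every $\lambda>0$, there are $P_\pm\in\mathcal I$ with $d_{\rm cell}(P_+,P_-)\le\varepsilon/2$ and*
$$\mathrm{TV}(P_+,P_-)\ge c\min\{1,\varepsilon\sqrt d\}.$$

*(ii) For every $\lambda>1$, there are $P_\pm\in\mathcal I$ with $d_{\rm cell}(P_+,P_-)\le\varepsilon/2$ and*
$$\mathrm{TV}(P_+,P_-)\ge c\min\Big\{1,\ \varepsilon\sqrt d\,\Big(\frac D{\log2D}\Big)^{1/4}\Big\}.$$

*Proof.* (i) Apply Lemma 4.1 with no memory and $d$ sensors, each with the constant field $\min\{d^{-1/2},\varepsilon/4\}$.

(ii) If $D$ is bounded by a constant depending on $\lambda$, part (i) suffices. Otherwise choose the largest $q$ with $3K\le D$, in the notation of Proposition 4.2. Then $K\ge D/24$, and so $N\ge c\sqrt{D/\log 2D}$.

Take $B=\lfloor d/(3K)\rfloor\ge d/(6K)$ independent copies of that model. For each copy and each $k$, attach $g$ sensors with field $a\hat m_k$, where
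$$a=\min\{(gB)^{-1/2},\ c_2\varepsilon N\}$$
and $c_2$ is a small constant. Make the remaining spins independent and uniform.

Each connected component has at most $3K\le D$ spins. The sensors add at most $a$ to any absolute row sum, and $a\le g^{-1/2}\le\lambda-\lambda_0$ for large $q$. Hence $P_\pm\in\mathcal I$.

Let $r^{(1)},\dots,r^{(B)}$ be the values of $r$ in the copies. Then $\|\psi\|^2=a^2g\sum_l(r^{(l)})^2\le1$, so Lemma 4.1 applies. For small $c_2$ it gives $d_{\rm cell}(P_+,P_-)\le Ca/N\le\varepsilon/2$. By Cauchy–Schwarz, it also gives
$$\mathrm{TV}(P_+,P_-)\ge\tfrac13a\sqrt{g/B}\,\sum_l\mathbb Er^{(l)}\ge ca\sqrt{gB}\ge c\min\{1,\varepsilon N\sqrt{gB}\}.$$
To finish, note that $N^2gB=NKB\ge Nd/6$. ∎

**Remark 4.4 (Section summary).** By Pinsker's inequality, the factor $\sqrt D$ in Theorem 3.8(i) is optimal up to logarithms. The construction works for every $\lambda>1$ because the couplings within groups create the order, and arbitrarily weak checks then select the codewords.

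## 5 Optimal learning rates

### 5.1 Adversarial locations

**Theorem 5.1 (Minimax rates).** *Let $0<\varepsilon\le1/7$, $L=\log(1/\varepsilon)$ and $n\ge C\varepsilon^{-2}dD\log(d/\varepsilon)$.*

*(i) For every $\lambda>0$,*
$$c\,\varepsilon\sqrt d\ \le\ R_F\ \le\ C\varepsilon\sqrt{dL}.$$

*(ii) For $\lambda<1$,*
$$c\min\{1,\varepsilon\sqrt d\}\ \le\ R_{\rm TV}\ \le\ C\varepsilon\sqrt{dL}.$$

*(iii) For $\lambda>1$,*
$$c\min\Big\{1,\ \varepsilon\sqrt d\,\Big(\frac D{\log2D}\Big)^{1/4}\Big\}\ \le\ R_{\rm TV}\ \le\ C\varepsilon\sqrt d\,(DL)^{1/4}.$$

*One estimator attains the upper bounds for both losses. The lower bounds also hold for erasures.*

*Proof.* With probability at least $2/3$, the estimator of Proposition 2.5(i) can be coupled with $P$ so that all $p_i\le7\varepsilon$. For this coupling, $\|p\|\le7\varepsilon\sqrt d$ and $\|\omega\|\le C\varepsilon\sqrt{dL}$. The upper bounds follow from Theorems 3.5 and 3.8 and Pinsker's inequality $4\,\mathrm{TV}^2\le\mathrm{KL}_s$.

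The lower bounds in (ii) and (iii) follow from Theorem 4.3 and Proposition 2.5(ii).

For the lower bound in (i), compare the uniform law with the zero-field model that has coupling $a=\min\{\lambda,\varepsilon/2\}$ on $\lfloor d/2\rfloor$ disjoint pairs. The second law arises from the first by overwriting the second spin of each pair with the first, independently with probability $\tanh a$. Their cellwise distance is thus at most $\varepsilon/2$, while their interaction matrices differ by $a\sqrt{2\lfloor d/2\rfloor}$ in Frobenius norm. Apply Proposition 2.5(ii). ∎

### 5.2 Random locations

Now suppose that each cell is *exposed* with probability $\varepsilon$, independently of the other cells and of the data. The adversary sees everything and may overwrite exposed cells arbitrarily. The learner does not know which cells are exposed.

Write $X$, $S$ and $Z$ for a clean row, its exposure indicators and the observed row. Let $\hat{\mathbb E}$ denote the average over rows. Consider the joint interaction screening objective
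$$F(J',h')=\sum_i\hat{\mathbb E}\exp\big(-Z_i(h'+J'Z)_i\big),$$
over symmetric $J'$ with zero diagonal, $\|J'_i\|_1\le\lambda$ and $\|h'\|_\infty\le1$. This is a convex program, and a feasible point within $\varepsilon^2d$ of the minimum can be found in time polynomial in $n$, $d$ and $1/\varepsilon$.

**Theorem 5.2 (Polynomial time).** *Let $\lambda>0$, $0<\varepsilon<1$ and $n\ge C\varepsilon^{-6}\log d$. With probability at least $2/3$, every such point satisfies $\|J'-J\|_F\le C\varepsilon\sqrt d$. No estimator achieves a smaller order.*

*Proof.* Put $\Delta=J'-J$, $\rho=\rho^P$ and $u_i(x)=(h'-h+\Delta x)_i$. Treating these parameters as fixed inside $\mathbb E_P$, let $v_i^2=\mathbb E_Pu_i^2+\varepsilon^2$.

*Step 1: Curvature.* By (2.1),
$$\mathbb E_P[u_i\,(\Delta\rho)_i]=\sum_j\Delta_{ij}^2\,\mathbb E_P[1/\cosh\ell_j^P]\ge\|\Delta_i\|^2/b.$$
Cauchy–Schwarz and Lemma 3.2 then give
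$$\|\Delta_i\|^2\le C\,\mathbb E_Pu_i^2\le Cv_i^2. \tag{5.1}$$
Taylor's theorem and $F(J',h')\le F(J,h)+\varepsilon^2d$ give
$$\frac1{2b}\sum_i\hat{\mathbb E}\,u_i(Z)^2\le\sum_i\hat{\mathbb E}\,\rho_i(Z)u_i(Z)+\varepsilon^2d. \tag{5.2}$$

*Step 2: Sample averages.* Consider all products of at most three of the variables $S_j,X_j,\rho_j(X)$, with repetition allowed. By Hoeffding's inequality, with probability at least $2/3$ their row averages are all within $\varepsilon^3$ of their means. We work on this event, which does not involve the adversary.

Put $e_i=\sum_j|\Delta_{ij}|S_j$, so that $|u_i(Z)-u_i(X)|\le2e_i$. The coefficients of $u_i$ have $\ell_1$ norm at most $C$. Independence of $S$ and $X$, Lemma 3.2 and (5.1) therefore give, for all $i,k$,
$$\hat{\mathbb E}\big[S_ku_i(X)^2\big]+\hat{\mathbb E}\big[S_k(\Delta\rho(X))_i^2\big]\le C\varepsilon v_i^2,\qquad \hat{\mathbb E}[S_ke_i]\le\varepsilon|\Delta_{ik}|+C\varepsilon^2 .$$
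Since $\hat{\mathbb E}S_k\le2\varepsilon$, Cauchy–Schwarz yields
$$\hat{\mathbb E}\big[S_k|u_i(Z)|\big]+\hat{\mathbb E}\big[S_k|(\Delta\rho(X))_i|\big]\le C\varepsilon v_i. \tag{5.3}$$
On the same event,
$$\hat{\mathbb E}e_i^2\le\varepsilon\|\Delta_i\|^2+C\varepsilon^2,\qquad \hat{\mathbb E}u_i(X)^2\ge\mathbb E_Pu_i^2-C\varepsilon^3,\qquad|\hat{\mathbb E}\rho_i(X)u_i(X)|\le C\varepsilon^3. \tag{5.4}$$
The last bound uses $\mathbb E_P[\rho_iu_i]=0$, which holds because $u_i$ does not depend on $x_i$.

*Step 3: Combination.* We have
$$\sum_i\rho_i(Z)u_i(Z)=\sum_i\Big[\rho_i(X)u_i(X)+\big(\rho_i(Z)-\rho_i(X)\big)u_i(Z)+(Z_i-X_i)(\Delta\rho(X))_i\Big].$$
By Lemma 3.1, (5.3), (5.4) and $v_i\ge\varepsilon$, the right side of (5.2) is at most $C\varepsilon\sum_iv_i$.

On the left side, use $u_i(Z)^2\ge\frac12u_i(X)^2-4e_i^2$, together with (5.1) and (5.4). This gives
$$\big(\tfrac12-C\varepsilon\big)\sum_iv_i^2\le C\varepsilon\sum_iv_i\le C\varepsilon\sqrt d\,\Big(\sum_iv_i^2\Big)^{1/2}.$$
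For $\varepsilon\le c$, we obtain $\sum_iv_i^2\le C\varepsilon^2d$, and (5.1) proves the upper bound. For $\varepsilon>c$, the trivial bound $\|\Delta\|_F\le2\lambda\sqrt d$ suffices.

For optimality, use the uniform and paired models from the proof of Theorem 5.1(i). Under the uniform law, the adversary overwrites each exposed second spin with its partner with probability $\tanh(a)/\varepsilon$. The result has exactly the law of clean data from the paired model. ∎

## 6 Discussion

Under rowwise contamination, the optimal total variation error has the same order at all temperatures. Under cellwise contamination it changes at the Dobrushin threshold: for dense models it rises from $\varepsilon d^{1/2}$ to $\varepsilon d^{3/4}$, up to logarithms. The interaction matrix can be estimated to the same order on both sides. The loss in total variation arises because, above the threshold, a small change of parameters can act strongly on different spins in different phases. The adversary then spends each column's budget in the phase where that column is informative.

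### Assumptions and limitations

(a) **Computation.** The estimator of Theorem 5.1 searches an exponentially large set. We do not know whether its rates can be attained in polynomial time. Theorem 5.2 covers only random locations and Frobenius loss.

(b) **The critical point and logarithms.** At $\lambda=1$, the proofs give the lower bound of Theorem 5.1(ii) and the upper bound of Theorem 5.1(iii). The exponent there remains open. We have not optimised the logarithmic factors or the sample sizes.

(c) **Worst-case rates.** The transition concerns the class $\mathcal I$. Particular low-temperature families may be easier: the proof of Theorem 3.8(ii) applies whenever centred linear statistics are $C\|a\|$-subgaussian under both models.

(d) **Pairwise interactions.** Identity (3.2) relies on having exactly two score factors. With three, some terms mix scores evaluated at $X$ and at $Y$, so the proof does not extend directly to higher-order Markov random fields.
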